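# Two-Stage Stochastic Linear Optimization in a Hilbert Space Is EXP-Complete to Approximate to High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract** Decomposition interior-point methods for two-stage stochastic linear programs with finitely many scenarios have iteration bounds that are logarithmic in $1/\epsilon$ and do not involve the dimension of the decision space. We determine what happens under a continuous distribution. Our problems have a first-stage variable in $L_2(\mathbb R)$, fixed and relatively complete recourse, and one uniform random variable, which translates the technology functionals and enters the second-stage costs and right-hand sides affinely. We prove that approximating the minimum over the unit ball, with the data and $\epsilon$ written in binary, is complete for exponential time. The resulting lower bound is unconditional: even for 1-Lipschitz objectives, no deterministic algorithm runs in time $\mathrm{poly}(L)\,\epsilon^{-\gamma}$ with $\gamma<1/160$, where $L$ is the input length. We also consider deterministic methods whose steps are computable in polynomial space, such as Newton steps on exponentially fine discretizations. Unless PSPACE = EXP, no such method solves the problem in $\mathrm{poly}(L)$ iterations.

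**Keywords** Stochastic programming · Programming in abstract spaces · Hilbert space · Interior-point methods · Computational complexity

**Mathematics Subject Classification** 90C15 · 90C48 · 90C51 · 90C60 · 68Q17

## 1 Introduction

Much of the theory of interior-point methods is insensitive to dimension. Renegar [2] developed it in infinite-dimensional spaces, and Faybusovich and Moore [3] applied it to control problems. For two-stage stochastic programs, barrier decomposition methods were analyzed by Zhao [4] in the linear case and by Mehrotra and Özevin [5] in the semidefinite case. Alzalg [1] joined these two lines of work. For a problem in a Hilbert space with $m_1$ first-stage constraints, $m_2$ second-stage constraints and $K$ scenarios, he gives the iteration bound $O(\sqrt{m_1+Km_2}\,\ln(\mu^0/\epsilon))$, in which the space does not appear.

The model in [1] is formulated for a general distribution, but analyzed for a finite one. With finitely many scenarios, the first-stage variable enters through finitely many linear functionals, so the problem reduces to a finite-dimensional one. This leaves the question of whether high accuracy remains affordable when both the space and the distribution are infinite, and whether the choice of space then matters.

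The known lower bounds do not settle this question. In finite dimensions, two-stage stochastic linear programming is #P-hard by the work of Dyer and Stougie [6] and Hanasusanto et al. [7]. Buchheim [8] recently showed that one uniform random variable suffices. These results are conditional. They also concern the cost of evaluating an expectation, so they leave room for a method with few but expensive Newton steps. The bounds of Nemirovski and Yudin [9] are unconditional, but apply to black-box methods, whereas an interior-point method reads the data. Papadimitriou and Tsitsiklis [10] obtained unconditional intractability for a different problem, the exact control of discrete queueing networks.

In this paper, we prove that the problem in $L_2(\mathbb R)$ with one uniform random variable is EXP-complete to approximate over the unit ball, when the accuracy is written in binary (Theorem 6.1). The hardness also holds without the ball. In particular, no deterministic polynomial-time algorithm exists. We then show that, unless PSPACE = EXP, no deterministic method with polynomial-space steps has a polynomial iteration count (Theorem 6.2). On an explicitly given finite-dimensional subspace, the same problem can be solved in polynomial space. Its complexity therefore does depend on the Hilbert space, unless PSPACE = EXP.

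The main difficulty is stability. A circuit is easily encoded by linear inequalities [11], but errors can double at each gate. For a computation of length $T$, that encoding only guarantees a gap of order $2^{-T}$. We need a gap polynomial in $1/T$, for an objective that is 1-Lipschitz in the Hilbert norm.

We obtain it from local distributions in the sense of Sherali and Adams [12], with errors controlled by random polynomial fingerprints. The induction on fingerprints is adapted from the no-signaling proofs of Kalai, Raz and Rothblum [13]; see also Paneth and Rothblum [14]. That some exponentially large linear programs are EXP-hard to approximate already follows from Feige and Kilian [15] together with Koller and Megiddo [16]. We give a short direct construction with a polynomial gap, and realize it by a second stage of polynomial size. The last step uses a parametric linear program with exponentially many pieces, a device that goes back to Murty [17]; compare also [8].

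Section 2 collects background material. Section 3 states the problem and proves the upper bounds. Section 4 encodes a computation by linear constraints, and Section 5 turns the encoding into a recourse function. The complexity theorems are in Section 6, and Section 7 concludes.

## 2 Preliminaries

Throughout, $\mathcal H:=L_2(\mathbb R)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A *step function* is a finite rational linear combination of indicators of bounded intervals with rational endpoints. We write $a^+:=\max\{a,0\}$. Numbers are written in binary, and algorithms are deterministic multitape Turing machines.

A *succinct circuit of order $n$* has $T:=2^n$ wires. Their indices $0,\dots,T-1$ are identified with $n$-bit strings. Wire $i$ carries the value
$$w_i=G_i(w_{i'},w_{i''})\in\{0,1\},$$
where $G_i(a,b)$ is one of the polynomials $0$, $1$ and $1-ab$. In the last case $i',i''<i$, and otherwise $i'=i''=0$. The circuit *accepts* if $w_{T-1}=1$ and *rejects* otherwise. Its *description* is an ordinary Boolean circuit computing $i\mapsto(G_i,i',i'')$. We always take $n\ge5$, so that $T\ge 32$ and $T\ge6n$.

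We use the tableau simulation of Turing machines and the time hierarchy theorem in the following form.

**Theorem 2.1** (see [18])

(i) *Fix a language in $\mathrm{DTIME}(2^{\nu^k})$, where $\nu$ denotes word length. From a word one can compute, in polynomial time, the description of a succinct circuit of order $2\nu^k+O(1)$ that accepts if and only if the word is in the language.*

(ii) *Some language in $\mathrm{DTIME}(2^\nu)$ belongs to $\mathrm{DTIME}(2^{\beta\nu})$ for no $\beta<1$.*

We also use two algorithmic facts. Rational convex quadratic programs can be solved exactly in polynomial time [19]. The field with $2^b$ elements can be constructed in time polynomial in $b$ [20].

## 3 Problem Formulation and Assumptions

### 3.1 Problem Formulation

Let $\omega$ be uniformly distributed on $[0,1]$. We consider the problem
$$
\begin{aligned}
\min\ &\eta(x):=\langle c,x\rangle+\mathbb E[\varrho(x,\omega)]\\
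\text{s.t. }&\langle a_i,x\rangle\le b_i,\quad i=1,\dots,m_1,\qquad x\in\mathcal H,
\end{aligned}\tag{1}
$$
where $\varrho(x,\omega)$ is the optimal value of the finite-dimensional linear program
$$
\begin{aligned}
\min\ &(d_0+\omega d_1)^{\mathsf T}y\\
\text{s.t. }&Wy\le h_0+\omega h_1-\mathcal T(\omega)x,
\end{aligned}\tag{2}
$$
and
$$(\mathcal T(\omega)x)_j:=\int t_j(s-\omega)\,x(s)\,ds,\qquad j=1,\dots,m_2 .$$
Here $c,a_i,t_j$ are step functions, and all other data are rational. This is the problem of [1, Section 3.1], with the second-stage variable in a finite-dimensional subspace.

An input lists all the data explicitly, together with a rational accuracy $\epsilon\in(0,1)$. We denote its length by $L$. A bound $\mathrm{poly}(L)$ thus allows any polynomial dependence on $m_1$, $m_2$ and $\ln(1/\epsilon)$.

**Assumption 3.1** *Problem (2) has a finite optimal value for all $x\in\mathcal H$ and $\omega\in[0,1]$.*

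**Assumption 3.2** *Problem (1) has a feasible point with $\|x\|\le1$.*

Let $\mathrm{opt}$ be the infimum in (1), and let $\mathrm{opt}_1$ be the infimum under the further restriction $\|x\|\le1$. Other rational radii reduce to this one by scaling. An *$\epsilon$-estimate* is a rational number $\hat\eta$ with
$$\mathrm{opt}-\epsilon\le\hat\eta\le\mathrm{opt}_1+\epsilon .$$
An approximation of either value to within $\epsilon$ is an $\epsilon$-estimate. Lower bounds for $\epsilon$-estimates therefore apply both with and without the norm restriction.

We call an instance *normalized* if $m_1=0$, $c=0$, $h_1=0$, Problem (2) is strictly feasible for all $x$ and $\omega$, and $\eta$ is nonnegative and 1-Lipschitz on $\mathcal H$.

### 3.2 An Example Model

Let $x(s)$ be a net production rate, planned in advance. An event occurs at a random time $\omega$. The response is a linear program whose prices drift linearly in time, and whose resources are the amounts produced in prescribed windows around $\omega$. This is Problem (1, 2), with each $t_j$ a combination of indicators of windows. It is a continuous-distribution counterpart of the time-dependent control model in [1, Section 3.2].

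### 3.3 The Discretized Problem

**Lemma 3.1** *One can compute in polynomial time a number $\Gamma\le2^{\mathrm{poly}(L)}$ such that, for all $x,x'\in\mathcal H$ and $\omega,\omega'\in[0,1]$, we have $|\varrho(0,\omega)|\le\Gamma$ and*
$$|\varrho(x,\omega)-\varrho(x',\omega')|\le\Gamma\|x-x'\|+\Gamma(1+\|x\|)\,|\omega-\omega'|^{1/2}.$$

*Proof* Put $Q(d,g):=\min\{d^{\mathsf T}y:Wy\le g\}$. When this value is finite, Cramer's rule gives primal and dual optimal solutions of norms at most $\Gamma_0\|g\|$ and $\Gamma_0\|d\|$, where $\Gamma_0\le2^{\mathrm{poly}(L)}$.

If $Q(d,g)$ and $Q(d',g')$ are finite, then so is $Q(d',g)$. Comparing each of the first two with the third gives
$$|Q(d,g)-Q(d',g')|\le\Gamma_0\|g\|\,\|d-d'\|+\Gamma_0\|d'\|\,\|g-g'\|.$$
Translating the indicator of an interval by $s$ changes it by at most $\sqrt{2|s|}$ in norm. The lemma follows by the Cauchy–Schwarz inequality. □

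**Proposition 3.1** *Under Assumptions 3.1 and 3.2, the following hold.*

(i) *If the uniform distribution is replaced by an explicitly listed finite rational distribution on $[0,1]$, then $\mathrm{opt}_1$ can be computed to within $\epsilon$ in polynomial time.*

(ii) *For the uniform distribution, $\mathrm{opt}_1$ can be computed to within $\epsilon$ in time $2^{\mathrm{poly}(L)}$.*

(iii) *For the uniform distribution, with $\mathcal H$ replaced throughout by the span of explicitly listed step functions, an $\epsilon$-estimate can be computed in polynomial space.*

*Proof* (i) Consider the partition generated by the breakpoints of $c$, the $a_i$ and the finitely many translates of the $t_j$. Replace $x$ by its average on each bounded interval of this partition, and by zero elsewhere. This preserves all the inner products and does not increase the norm. Deciding whether $\mathrm{opt}_1\le\theta$ now amounts to minimizing $\|x\|^2$ over a rational polyhedron in the variables of both stages. Apply [19] and bisection on $\theta$.

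(ii) Apply (i), with accuracy $\epsilon/2$, to the equally likely scenarios $1/K,2/K,\dots,1$, where $K:=\lceil(4\Gamma/\epsilon)^2\rceil$. By Lemma 3.1, this changes the objective by at most $\epsilon/2$ on the unit ball.

(iii) Choose a basis from the list. In its coordinates, the unit ball lies in a cube of side $2^{\mathrm{poly}(L)}$. The feasible points in this cube form a polytope, on which the minimum of $\eta$ lies between $\mathrm{opt}$ and $\mathrm{opt}_1$.

Write a minimizer as a convex combination of polynomially many vertices, and round the weights. By Lemma 3.1, this gives a point of the polytope that has polynomial bit length and is optimal to within $\epsilon/2$. Enumerate all points of the polytope with that bit length. At each one, evaluate $\eta$ to within $\epsilon/2$ by accumulating rounded values over $2^{\mathrm{poly}(L)}$ scenarios. □

## 4 Encoding a Computation by Linear Constraints

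We fix a succinct circuit of order $n$. In this section and the next, "polynomial time" refers to $n$ and the length of the description.

### 4.1 A Stable Linear System

Let $\mathbb F$ be the field with $q:=T^2$ elements. A *seed* is a vector $r=(r_1,\dots,r_n)\in\mathbb F^n$. We also regard it as an integer with $\ell:=2n^2$ bits.

A *label* is a pair $(i,v)$, where $0\le i\le T$ and $v$ is a binary string of length at most $n$. If $|v|<n$, its *children* are $(i,0v)$ and $(i,1v)$. Each label has a *true value* $f_r(i,v)\in\mathbb F$. For $|v|=n$, this is $w_v$ if $v<i$ and $0$ otherwise. For $|v|=n-j$ with $j\ge1$, it is defined by
$$f(i,v)=f(i,0v)+r_jf(i,1v).\tag{3}$$
Thus the true value of a label with $|v|=n-j$ depends only on $r_1,\dots,r_j$.

Write $r^v:=\prod_jr_j^{v_j}$ for an $n$-bit string $v$. Then $f_r(i,\emptyset)=\sum_{v<i}w_vr^v$ is a fingerprint of the first $i$ wires. The true values therefore also satisfy
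$$f(0,\emptyset)=0,\qquad f(i+1,\emptyset)=f(i,\emptyset)+r^i\,G_i\big(f(i,i'),f(i,i'')\big)\quad(i<T).\tag{4}$$
If the circuit accepts, and only then, they satisfy
$$f(T,T-1)=1.\tag{5}$$

An *assignment* is a map $\alpha$ from a set of at most four labels to $\mathbb F$. It is *admissible* for $r$ if it satisfies every relation in (3)–(5) whose labels all lie in its domain. We introduce a real unknown $X_\alpha(r)$ for each assignment and seed, and impose the following constraints.

- **(C1)** $X_\emptyset(r)=1$ and $X_\alpha(r)\ge0$. If $\alpha$ is not admissible for $r$, then also $X_\alpha(r)\le0$.
- **(C2)** If $\alpha$ has at most three labels and $\lambda$ is another label, then $\sum_{z\in\mathbb F}X_{\alpha\cup\{\lambda\mapsto z\}}(r)=X_\alpha(r)$.
- **(C3)** Suppose the domain of $\alpha$ consists of the two children of a label $(i,v)$ with $|v|=n-j$. Then $X_\alpha(r)=X_\alpha(r')$ whenever $r'$ is obtained from $r$ by changing one bit of $r_j$.

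For arbitrary real values of the unknowns, let $\delta(r)\ge0$ be the largest violation of a constraint that involves the seed $r$. Expectations in this subsection are over a uniform seed.

**Lemma 4.1** *If the circuit accepts, then (C1)–(C3) have a solution with entries in $\{0,1\}$. If it rejects, then every real $X$ satisfies $\mathbb E\,\delta\ge T^{-11}$.*

*Proof* In the accepting case, let $X_\alpha(r)$ be $1$ if $\alpha$ agrees with $f_r$, and $0$ otherwise. All constraints hold.

Suppose now that the circuit rejects. Put $\Delta:=7q^4\delta$. An *event* $A$ is a set of assignments with a common domain, and we write $X(A):=\sum_{\alpha\in A}X_\alpha(r)$. A label is *right* in an assignment if it receives its true value, and *wrong* otherwise.

*Step 1: a union bound.* Fix $r$. Let $A_0,\dots,A_k$, with $0\le k\le3$, be events whose domains lie in a set $S$ of at most four labels. Let $\hat A_l$ be the set of extensions to $S$ of the members of $A_l$. Suppose that every admissible member of $\hat A_0$ belongs to $\hat A_1\cup\dots\cup\hat A_k$. We claim that
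$$X(A_0)\le X(A_1)+\dots+X(A_k)+\Delta.\tag{6}$$

Adding labels one at a time and using (C2), we get
$$|X(\hat A_l)-X(A_l)|\le(1+q+q^2+q^3)\delta\le q^4\delta.$$
The function $\phi:=\sum_{l\ge1}\mathbf 1_{\hat A_l}-\mathbf 1_{\hat A_0}$ satisfies $|\phi|\le3$. At an admissible $\alpha$ we have $\phi(\alpha)\ge0$ and $X_\alpha\ge-\delta$. At any other $\alpha$ we have $|X_\alpha|\le\delta$. Hence $\sum_\alpha\phi(\alpha)X_\alpha\ge-3q^4\delta$, and (6) follows.

*Step 2: errors rarely cancel.* Fix a label $\lambda=(i,v)$ with $|v|=n-j$ and $j\ge1$. For an assignment on its children, let $e_0$ and $e_1$ be the differences between the assigned and true values at $(i,0v)$ and $(i,1v)$. Let $B_\lambda(r)$ be the event that $(e_0,e_1)\ne(0,0)$ and $e_0+r_je_1=0$. We claim that
$$\mathbb E\,X(B_\lambda)\le1/q+\mathbb E\,\Delta.\tag{7}$$

Obtain $r'$ from $r$ by resampling $r_j$ independently. Resample its $2n$ bits one at a time. Every intermediate seed is uniform, so (C3) gives
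$$\mathbb E|X_\alpha(r)-X_\alpha(r')|\le2n\,\mathbb E\,\delta$$
for each of the $q^2$ assignments on the children.

The true values of the children do not depend on $r_j$. Given $r'$, each assignment therefore lies in $B_\lambda(r)$ for at most one of the $q$ equally likely values of $r_j$. By (C1) and (C2), we also have
$$\sum_\alpha X_\alpha(r')^+\le1+(2+q+q^2)\,\delta(r').$$
Combining these facts gives
$$\mathbb E\,X(B_\lambda)\le\frac1q\,\mathbb E\sum_\alpha X_\alpha(r')^++2nq^2\,\mathbb E\,\delta\le\frac1q+(q+2+2nq^2)\,\mathbb E\,\delta,$$
which implies (7).

*Step 3: a right fingerprint protects each wire.* For $|v|=n$, let $D(i,v)$ be the value of $X$ on the event that $(i,\emptyset)$ is right and $(i,v)$ is wrong. For $0\le j\le n$, put $\lambda_j:=(i,v_{j+1}\cdots v_n)$, and let $A_j$ be the event that $\lambda_j$ is right and $\lambda_0$ is wrong. Then $A_0$ is empty and $X(A_n)=D(i,v)$.

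For $j\ge1$, consider an admissible assignment on $\lambda_0$, $\lambda_j$ and the children of $\lambda_j$. One of these children is $\lambda_{j-1}$. Suppose that $A_j$ occurs. If $\lambda_{j-1}$ is right, then $A_{j-1}$ occurs. If it is wrong, then $B_{\lambda_j}$ occurs by (3). Hence (6) gives
$$X(A_j)\le X(A_{j-1})+X(B_{\lambda_j})+\Delta.$$
Summing over $j$ and using (7), we obtain
$$\mathbb E\,D(i,v)\le n\,(1/q+2\,\mathbb E\,\Delta).\tag{8}$$

*Step 4: induction over the wires.* Let $P_i$ be the value of $X$ on the event that $(i,\emptyset)$ is wrong. In an admissible assignment on the labels of the second relation in (4), the left side is right whenever all labels on the right side are right. Thus (4) and (6) give
$$P_0\le\Delta,\qquad P_{i+1}\le P_i+D(i,i')+D(i,i'')+\Delta.$$
The coefficient of $P_i$ is one, so the errors accumulate only additively.

Since the circuit rejects, (5) makes the label $(T,T-1)$ wrong in every admissible assignment that contains it. Consequently,
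$$1-\delta\le X_\emptyset\le P_T+D(T,T-1)+\Delta.$$
We add these inequalities and apply (8). Since $(2T+1)n\le q/2$, we get
$$1\le(T+3)\,\mathbb E\,\Delta+(2T+1)\,n\,(1/q+2\,\mathbb E\,\Delta)\le\tfrac12+2q\,\mathbb E\,\Delta.$$
Therefore $\mathbb E\,\delta\ge1/(28q^5)\ge T^{-11}$. □

### 4.2 Reduction to Translates of a Few Inequalities

A label can be encoded with $2n+2$ bits, and an assignment with $16n+12$ bits. For a fixed seed, an inequality in (C1) or (C2) can then be specified with $18n+17\le22n$ bits. Put $V:=T^{22}$. After padding with zero rows and columns, (C1) and (C2) read
$$\sum_{u=0}^{V-1}M_{ku}(r)X_u(r)\le\zeta_k(r),\qquad 0\le k<V.\tag{9}$$
The entries $M_{ku}(r)$ and $\zeta_k(r)$ lie in $\{-1,0,1\}$ and are computable in polynomial time from their indices.

We now arrange the system along a line. Put $N:=4V^22^\ell$. For a real sequence $\xi=(\xi_j)_{j\in\mathbb Z}$, a seed $r$ and $0\le u,k<V$, write
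$$Y(u,k,r):=\xi_j,\qquad Z(u,k,r):=\xi_{j+2},\qquad\text{where } j=4(u+Vk+V^2r).$$
The $Y$'s will be copies of the unknowns, and the $Z$'s will be scaled partial row sums. We attach the following constraints to this index $j$.

- **(D1)** $Y(u,k+1,r)=Y(u,k,r)$, if $k<V-1$.
- **(D2)** $Z(u,k,r)=Z(u-1,k,r)+M_{ku}(r)Y(u,k,r)/V$, with the first term on the right omitted if $u=0$.
- **(D3)** $Z(u,k,r)\le\zeta_k(r)/V$, if $u=V-1$.
- **(D4)** $Y(u,0,r+2^i)=Y(u,0,r)$, if $k=0$, bit $i$ of $r$ is zero, and (C3) links $X_u(r)$ to $X_u(r+2^i)$.

No constraints are attached to indices that are not divisible by four.

Let $\varphi_1,\dots,\varphi_p$, with $p:=4n^2+17$, be the affine forms
$$\pm(\xi_{4V}-\xi_0),\qquad \pm(\xi_2-\theta\xi_{-2}-\mu\xi_0/V),\qquad \xi_2-\mu/V,\qquad \pm(\xi_{4V^22^i}-\xi_0),$$
where $\theta\in\{0,1\}$, $\mu\in\{-1,0,1\}$ and $0\le i<\ell$. Each form uses only even indices. The absolute values of its coefficients, including the constant term, sum to at most $3$.

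Write $\varphi_a(\xi,j)$ for the value of $\varphi_a$ at the shifted sequence $(\xi_{j+i})_{i\in\mathbb Z}$. The constraints attached to $j$ then take the form
$$\varphi_a(\xi,j)\le0\qquad\text{for all $a$ with }\sigma_a(j)=1,$$
where $\sigma:\{0,\dots,N-1\}\to\{-1,1\}^p$ is computable in polynomial time. Their total violation is
$$\mathcal E(\xi):=\sum_{j=0}^{N-1}\ \sum_{a:\,\sigma_a(j)=1}\varphi_a(\xi,j)^+.$$

**Lemma 4.2** *If the circuit accepts, then $\mathcal E(\xi)=0$ for some $\xi$ with entries in $[-1,1]$ that vanishes outside $\{0,\dots,N-1\}$. If it rejects, then $\mathcal E(\xi)\ge NT^{-77}/4$ for every $\xi$.*

*Proof* In the accepting case, take $X$ from Lemma 4.1, put $Y(u,k,r):=X_u(r)$, and define $Z$ by (D2). Set all other entries to zero.

In the rejecting case, given $\xi$, put $X_u(r):=Y(u,0,r)$. Let $E_1(r)$, $E_2(r)$ and $E_3(r)$ be the total violations of (D1), (D2) and (D3) at the seed $r$. Telescoping (D1) in $k$ and (D2) in $u$ gives
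$$
\begin{aligned}
\sum_uM_{ku}(r)X_u(r)&\le\sum_uM_{ku}(r)Y(u,k,r)+E_1(r)\\
&\le VZ(V-1,k,r)+E_1(r)+VE_2(r)\\
&\le\zeta_k(r)+E_1(r)+VE_2(r)+VE_3(r).
\end{aligned}
$$
Each violation of (C3) is a violation of (D4), and it involves two seeds. Since $V\ge2$, it follows that $\sum_r\delta(r)\le V\mathcal E(\xi)$. Lemma 4.1 now gives
$$\mathcal E(\xi)\ge\frac{2^\ell T^{-11}}{V}=\frac{NT^{-11}}{4V^3}=\frac{NT^{-77}}4 .\qquad\square$$

### 4.3 Selecting the Inequalities by a Linear Program

Let $I_j:=(j/N,(j+1)/N)$. The next lemma gives a linear program of polynomial size that computes $\sigma(j)$ from a cost parameter $\omega\in I_j$.

**Lemma 4.3** *One can compute in polynomial time a system of inequalities defining a polytope $U$, vectors $g_0,g_1$, and a polynomially bounded integer $J$, with the following properties. The origin satisfies all the inequalities strictly, and $|z_a|\le1$ for $z\in U$ and $1\le a\le p$. Moreover, there is a continuous function $\psi$ with $\int_0^1\psi=-2(N^2-1)/3$ such that, for $0\le j<N$ and $\omega\in I_j$:*

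(i) *some $z\in U$ satisfies $(g_0+\omega g_1)^{\mathsf T}z=\psi(\omega)$ and $(z_1,\dots,z_p)=\sigma(j)$;*

(ii) *every $z\in U$ satisfies*
$$(g_0+\omega g_1)^{\mathsf T}z\ge\psi(\omega)+2^{-J}\operatorname{dist}(N\omega,\mathbb Z)\max_{a\le p}|z_a-\sigma_a(j)|.$$

*Proof* Write $N=2^\kappa$, and define
$$\tau_0:=N(2\omega-1),\qquad\tau_i:=|\tau_{i-1}|-2^{\kappa-i},\qquad\theta_i:=\operatorname{sign}\tau_{i-1}\qquad(1\le i\le\kappa).$$
By induction, $\tau_i$ takes values in $[-2^{\kappa-i},2^{\kappa-i}]$ and is uniform there when $\omega$ is uniform. For $i\le\kappa$ we have $\tau_{i-1}\equiv\pm2N\omega\pmod 2$, and so
$$|\tau_{i-1}|\ge2\operatorname{dist}(N\omega,\mathbb Z).\tag{10}$$
The signs $\theta_i$ are therefore constant on $I_j$.

At the midpoint of $I_j$, the number $\tau_{\kappa-1}$ is an odd integer, so $\tau_\kappa=0$. The recursion $\tau_{i-1}=\theta_i(\tau_i+2^{\kappa-i})$ then recovers $j$ from the signs. Hence we can construct a Boolean circuit, with values $\pm1$ and two-input gates, that maps $(\theta_1,\dots,\theta_\kappa)$ to $\sigma(j)$. Let $J$ be its number of gates.

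The vector $z$ has one coordinate, constrained to $[-1,1]$, for each wire of this circuit. The output coordinates are $z_1,\dots,z_p$, and we call the input coordinates $\iota_1,\dots,\iota_\kappa$. There are further coordinates $s_0,\dots,s_{\kappa-1}$, and we put $s_\kappa:=0$. We impose
$$|s_{i-1}-\iota_i|\le s_i+2^{\kappa-i+1}-1\qquad(1\le i\le\kappa).\tag{11}$$
For a gate $F$ with input coordinates $o',o''$ and output coordinate $o$, we impose
$$b'o'+b''o''-F(b',b'')\,o\le1\qquad\text{for all }b',b''\in\{-1,1\}.\tag{12}$$
These inequalities define a bounded set $U$, and they hold strictly at the origin.

Define $g_0,g_1$ and $\psi$ by
$$(g_0+\omega g_1)^{\mathsf T}z:=\sum_{i=1}^\kappa2^{\kappa-i}s_i-\tau_0s_0,\qquad\psi(\omega):=-\sum_{i=1}^\kappa2^{\kappa-i+1}|\tau_{i-1}|.$$
Since $\mathbb E|\tau_{i-1}|=2^{\kappa-i}$, the integral of $\psi$ is as stated. Put $\rho_i:=s_i+2^{\kappa-i+1}-\theta_is_{i-1}$. Then
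$$|\tau_{i-1}|\rho_i=2^{\kappa-i}s_i+\tau_is_i-\tau_{i-1}s_{i-1}+2^{\kappa-i+1}|\tau_{i-1}|.$$
Summing over $i$ gives
$$(g_0+\omega g_1)^{\mathsf T}z=\psi(\omega)+\sum_{i=1}^\kappa|\tau_{i-1}|\rho_i.\tag{13}$$

For (i), give every wire its value on the input $(\theta_1,\dots,\theta_\kappa)$. Then (12) holds. Set $s_{i-1}:=\theta_i(s_i+2^{\kappa-i+1})$ for $i=\kappa,\dots,1$. By induction $|s_i|\le2^{\kappa-i+1}-2$, so (11) holds with equality. Every $\rho_i$ vanishes, and (13) proves (i).

For (ii), inequality (11) gives $\rho_i\ge1-\theta_i\iota_i=|\iota_i-\theta_i|$. Taking $b',b''$ in (12) to be the correct inputs of the gate, we get
$$|o-F(b',b'')|\le|o'-b'|+|o''-b''|.$$
Thus every output error is at most $2^J\max_i\rho_i$. Together with (10) and (13), this proves (ii). □

## 5 Fundamental Properties of the Recourse Function

For $x\in\mathcal H$, define the moving average $\bar x(s):=N\int_s^{s+1/N}x$. By Young's inequality, $\|\bar x\|\le\|x\|$. Let $\Phi_a(x,\omega)$ be the value of the form $\varphi_a$ at the sequence $(\bar x(\omega+i/N))_{i\in\mathbb Z}$.

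Put $\Lambda:=2^JT^{80}$. Our instance has $c=0$, no first-stage constraints, and the second stage
$$
\begin{aligned}
\min\ &\Lambda(g_0+\omega g_1)^{\mathsf T}z+y_0+\frac1{3p}\sum_{a=1}^py_a\\
\text{s.t. }&z\in U,\qquad y_0\ge2\Lambda(N^2-1)/3,\\
&y_a\ge0,\qquad y_a\ge\Phi_a(x,\omega)-\tfrac32(1-z_a),\qquad a=1,\dots,p.
\end{aligned}\tag{14}
$$
The number $\bar x(\omega+i/N)$ is the inner product of $x$ with the translate by $\omega$ of $N\mathbf 1_{[i/N,(i+1)/N]}$. Hence (14) has the form (2), with $h_1=0$. All its numbers have polynomial bit length, and it can be written down in polynomial time.

We write $\varrho_0(\omega):=\Lambda\psi(\omega)+2\Lambda(N^2-1)/3$. By Lemma 4.3, $\mathbb E\,\varrho_0=0$.

**Lemma 5.1** *The instance (14) is normalized and satisfies Assumptions 3.1 and 3.2.*

*Proof* Taking $z=0$ and large $y_0,\dots,y_p$ gives a strictly feasible point. The optimal value is finite because $U$ is bounded. Lemma 4.3(ii) gives $\varrho(x,\omega)\ge\varrho_0(\omega)$ almost everywhere, so $\eta\ge0$.

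Eliminating $y_1,\dots,y_p$ shows that
$$|\varrho(x,\omega)-\varrho(x',\omega)|\le\frac1{3p}\sum_{a=1}^p|\Phi_a(x,\omega)-\Phi_a(x',\omega)|.\tag{15}$$
For every $i$, the Cauchy–Schwarz inequality gives
$$\mathbb E|\bar x(\omega+i/N)-\bar x'(\omega+i/N)|\le\|x-x'\|.$$
Each of the $p$ summands in (15) therefore has expectation at most $3\|x-x'\|$. Hence $\eta$ is 1-Lipschitz. □

**Lemma 5.2** *If the circuit accepts, then $\eta(x)=0$ for some $x$ with $\|x\|\le1$.*

*Proof* Take $\xi$ from Lemma 4.2. Let $x$ equal $\xi_j$ on $[j/N,(j+2)/N)$ for each even $j$. Then $|x|\le1$ and $x$ vanishes outside $[0,1]$, so $\|x\|\le1$.

Let $\omega\in I_j$, and choose $z$ as in Lemma 4.3(i). If $\sigma_a(j)=-1$, then $y_a=0$ is feasible because $\Phi_a(x,\omega)\le3$. If $\sigma_a(j)=1$, then $j$ is even, and $\bar x(\omega+i/N)=\xi_{j+i}$ for all even $i$. Thus $\Phi_a(x,\omega)=\varphi_a(\xi,j)\le0$, and $y_a=0$ is again feasible. It follows that $\varrho(x,\omega)\le\varrho_0(\omega)$ almost everywhere. Since $\eta\ge0$, we conclude that $\eta(x)=0$. □

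**Lemma 5.3** *If the circuit rejects, then $\eta(x)\ge T^{-80}$ for every $x\in\mathcal H$.*

*Proof* Let $\omega\in I_j$, take any feasible point of (14), and put $e:=\max_{a\le p}|z_a-\sigma_a(j)|\le2$. Whenever $\sigma_a(j)=1$, we have $y_a\ge\Phi_a(x,\omega)^+-\frac32e$. By Lemma 4.3(ii), the objective is at least
$$\varrho_0(\omega)+\frac1{3p}\sum_{a:\,\sigma_a(j)=1}\Phi_a(x,\omega)^++e\left(T^{80}\operatorname{dist}(N\omega,\mathbb Z)-\frac12\right).$$
The last term is always at least $-1$. It is nonnegative unless $\operatorname{dist}(N\omega,\mathbb Z)<T^{-80}/2$, an event of probability $T^{-80}$.

Define $\xi_j:=N\int_{I_j}\bar x$ for $j\in\mathbb Z$. Jensen's inequality gives
$$\int_{I_j}\Phi_a(x,\omega)^+\,d\omega\ge\frac1N\,\varphi_a(\xi,j)^+.$$
Integrating over $\omega$ and applying Lemma 4.2, we obtain
$$\eta(x)\ge\frac{\mathcal E(\xi)}{3pN}-T^{-80}\ge\frac{T^{-77}}{12p}-T^{-80}\ge T^{-80}.$$
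The last step uses $24p=96n^2+408\le T^3$, which holds for $n\ge5$. □

The three lemmas prove the following theorem.

**Theorem 5.1** *From the description of a succinct circuit with $T=2^n\ge32$ wires, one can construct in polynomial time a normalized instance of Problem (1, 2), satisfying Assumptions 3.1 and 3.2, with the following property. If the circuit accepts, then $\mathrm{opt}=\mathrm{opt}_1=0$. If it rejects, then $\mathrm{opt}_1\ge\mathrm{opt}\ge T^{-80}$.*

## 6 Decomposition Algorithms and Complexity

We first bound the running time of arbitrary deterministic algorithms.

**Theorem 6.1** *Consider instances of Problem (1, 2) that satisfy Assumptions 3.1 and 3.2.*

(i) *The promise problem of distinguishing $\mathrm{opt}_1\le0$ from $\mathrm{opt}\ge\epsilon$ is EXP-complete under polynomial-time many-one reductions. It remains so for normalized instances.*

(ii) *Let $0\le\gamma<1/160$. No deterministic algorithm computes an $\epsilon$-estimate for all normalized instances in time $\mathrm{poly}(L)\,\epsilon^{-\gamma}$.*

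*Proof* (i) Membership follows from Proposition 3.1(ii), applied with accuracy $\epsilon/3$. Hardness follows from Theorems 2.1(i) and 5.1, with $\epsilon:=T^{-80}$.

(ii) Take the language in Theorem 2.1(ii). A word of length $\nu$ gives a succinct circuit with $T=O(4^\nu)$ wires. Apply Theorem 5.1, and put $\epsilon:=T^{-80}/3$. Then
$$L\le\mathrm{poly}(\nu),\qquad1/\epsilon=O(2^{160\nu}).\tag{16}$$
An $\epsilon$-estimate is at most $\epsilon$ if the word is in the language, and at least $2\epsilon$ otherwise. The supposed algorithm would decide the language in time $\mathrm{poly}(\nu)\,2^{160\gamma\nu}$. This is impossible, since $160\gamma<1$. □

The bounds in [1, 4, 5] count Newton iterations without charging for their cost. To address such bounds, we allow each iteration to take exponential time and to act on an exponentially long iterate.

**Definition 6.1** A *polynomial-space step* is a map $\mathcal S$ that, given the input, sends each binary string of length at most $2^{\mathrm{poly}(L)}$ to a string obeying the same bound. It must be computable by a deterministic machine with read-only input tapes, a write-only output tape and $\mathrm{poly}(L)$ work space.

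> **Algorithm 6.1: A general iterative method for Problem (1, 2)**
>
> Set $\chi:=0$.
>
> **While** the first bit of $\chi$ is $0$, set $\chi:=\mathcal S(\chi)$.
>
> **Return** the rational number, of $\mathrm{poly}(L)$ bits, encoded after the first bit of $\chi$.

The string $\chi$ may hold a mesh, a scenario set, primal and dual iterates, and barrier weights. Each of the following operations is a polynomial-space step:

- running a polynomial-time subproblem solver on each of $2^{\mathrm{poly}(L)}$ scenarios;
- summing the rounded contributions of these scenarios to a gradient or Hessian;
- solving exactly a nonsingular rational linear system with $2^{\mathrm{poly}(L)}$ unknowns, since integer determinants are computable in space polylogarithmic in their input length [21];
- comparing $2^{\mathrm{poly}(L)}$ step lengths, and rounding the new iterate.

So is any fixed composition of them. Algorithm 6.1 thus covers finite-precision barrier decomposition methods built from these operations, including methods that refine the mesh and the scenario set adaptively.

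**Theorem 6.2** *Suppose that Algorithm 6.1, with a polynomial-space step, returns an $\epsilon$-estimate for every normalized instance within $\mathrm{poly}(L)\,\epsilon^{-\gamma}$ iterations.*

(i) *If $\gamma=0$, then $\mathrm{PSPACE}=\mathrm{EXP}$.*

(ii) *If $\gamma>0$, then $\mathrm{DTIME}(2^\nu)\subseteq\mathrm{DSPACE}(2^{\beta\nu})$ for every $\beta>160\gamma$.*

*Proof* Any prescribed symbol of the $k$th iterate can be computed in space $k\cdot\mathrm{poly}(L)$. To do so, simulate $\mathcal S$, count its output symbols, and discard all but the required one. Whenever the simulation reads a symbol of the previous iterate, compute that symbol recursively. Each level of the recursion stores one work tape and a constant number of counters with $\mathrm{poly}(L)$ bits.

By trying $k=1,2,\dots$, we find the stopping time and the returned estimate in space $\mathrm{poly}(L)\,\epsilon^{-\gamma}$. If $\gamma=0$, Theorems 2.1(i) and 5.1 then decide every language in EXP in polynomial space. If $\gamma>0$, then (16) applies to every language in $\mathrm{DTIME}(2^\nu)$ and gives space $\mathrm{poly}(\nu)\,2^{160\gamma\nu}$. □

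Williams [22] proved the inclusion in (ii) for $\beta>1/2$. If it fails for some $\beta>0$, then Theorem 6.2 excludes every exponent $\gamma<\beta/160$. In the other direction, the projected subgradient method approximates $\mathrm{opt}_1$ for normalized instances in $O(\epsilon^{-2})$ iterations [9].

**Remark 6.1** Our normalization bounds the Lipschitz constant of the expectation $\eta$. By (15), an individual function $\varrho(\cdot,\omega)$ is $\sqrt N$-Lipschitz, where $N=2^{O(n^2)}$. Dividing all costs by $N$ makes each of these functions 1-Lipschitz and leaves a gap of $2^{-O(n^2)}$. Theorems 6.1(i) and 6.2(i) therefore hold under this stronger normalization as well. In that setting, the proof of Theorem 6.1(ii) excludes time $\mathrm{poly}(L)\exp(\gamma\sqrt{\ln(1/\epsilon)})$ for some $\gamma>0$. We do not prove a power lower bound there.

Table 1 places these results beside their finite counterparts.

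**Table 1** Complexity of computing an $\epsilon$-estimate for Problem (1, 2) by deterministic methods.

| First-stage space | Distribution | Complexity | Reference |
|---|---|---|---|
| $L_2(\mathbb R)$ | Listed scenarios | Polynomial time | Proposition 3.1(i); compare [1] |
| Span of listed step functions | Uniform on $[0,1]$ | Polynomial space | Proposition 3.1(iii) |
| $L_2(\mathbb R)$ | Uniform on $[0,1]$ | EXP-complete | Theorem 6.1 |

## 7 Concluding Remarks

We have shown that one uniform random variable makes high-accuracy two-stage stochastic linear optimization over the unit ball of $L_2(\mathbb R)$ complete for exponential time. The hard instances have fixed recourse, a strictly feasible second stage and a 1-Lipschitz objective. Unless PSPACE = EXP, no choice of barrier leads to an iteration bound polynomial in the data length and $\ln(1/\epsilon)$, as long as the steps are deterministic and computable in polynomial space.

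The same obstruction applies to continuous-distribution versions of the quadratic and convex extensions proposed in [1]. Indeed, adding $\frac12T^{-80}\|x\|^2$ to our objective makes it strongly convex and preserves half of the gap in Theorem 5.1.

Our instances use second stages of growing size and coefficients of polynomial bit length, and we have not optimized the exponent $1/160$. It remains open to determine the best exponent, and to classify the problem when the dimensions of the second stage are fixed.
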